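# The Minimax Risk of Correlation Matrix Completion from a Known Baseline and a Random Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some pairs of variables are never recorded together, their correlations can be predicted from auxiliary variables. The AuxCov method of Steneman and Vinci does this by regression and treats the regression residual as irreducible error. We determine how much of this error can be removed in the worst case. We consider $p$ standardized Gaussian variables, assigned at random to two data sets that have $n$ samples each and share $m$ variables. The auxiliary variables supply a known baseline correlation matrix with mean squared error at most $\sigma^2$. No rank, sparsity or conditioning assumption is made. If $m\to\infty$ with $m/p\to0$ and $m/n\to0$, the minimax mean squared error on the unobserved pairs is asymptotic to $\sigma^2e^{-m\sigma^2}$ for $\sigma^2\le 1/m$, and to $1/(em)$ for larger $\sigma^2$. We construct least favorable matrices and an explicit optimal estimator. The proof rests on a sharp inequality for uniform column sampling, which also gives the exact worst-case mean squared error of the Nyström approximation of a correlation matrix.

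**Keywords:** auxiliary variables, graph quilting, lower bound, missing data, Nyström approximation.

## 1 Introduction

Large populations of variables, such as neurons, are often recorded in overlapping subsets. Many pairs then have no joint observation, and part of the covariance matrix cannot be estimated directly. The missing part can be filled in by maximizing the determinant (MaxDet) [1, 2], or by assuming low rank [3, 4]. Recovery guarantees for these methods rely on sparsity of the inverse or on low rank.

Steneman and Vinci [5] proposed a different approach, AuxCov. It regresses the observed correlations on auxiliary variables, such as distances between neurons, and fills the missing entries with the fitted baseline. They derived the asymptotic distribution of the observed correlations, and found in simulations that AuxCov usually outperforms MaxDet and low-rank completion. Even with a perfectly estimated regression function, however, AuxCov retains the residual error $\sigma^2$ of the baseline. The residuals of a correlation matrix are constrained by positive definiteness, so the observed ones carry information about the missing ones. How much of the error is really irreducible?

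We answer this question for two Gaussian data sets with a random overlap of size $m$ and a known baseline. The answer is the function

$$\psi_m(x)=\lambda(1-\lambda)^m,\qquad \lambda=\min\Big\{x,\frac1{m+1}\Big\}.\tag{1.1}$$

When $m$ is large, but small relative to the dimension and the sample size, the minimax risk is $(1+o(1))\psi_m(\sigma^2)$, uniformly in $\sigma^2$. In this regime AuxCov is asymptotically minimax exactly when $m\sigma^2\to0$. Once $m\sigma^2\ge1$, the baseline has no worst-case value. In between, the optimal method has a smaller worst-case risk than both AuxCov and MaxDet.

The closest mathematical work concerns the Nyström approximation [6], which coincides with MaxDet on the missing entries of our design. A standard second-moment argument, of the kind used in [7], bounds its mean squared entrywise error by $1/m$. The order $1/m$ is also familiar from the pinning lemma [8]. Chen, Epperly, Tropp and Webber [9] analyzed column sampling through the one-step decrease of the trace, and Steinerberger [10] computed the one-step decrease of the Frobenius norm. We borrow both one-step calculations and couple them to obtain the optimal constant. Epperly and Webber [11] recently obtained sharp relative trace-norm bounds, attained by rotation-invariant sketches. The two-sided projection that we use is the modified Nyström method of Wang and Zhang [12], and column sampling with side information was studied in [13]. To our knowledge, neither the minimax risk given a baseline nor the sharp bound (1.1) was known. The main new ingredient is a one-step inequality that holds in the presence of an arbitrary baseline subspace (Lemma A.3).

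Section 2 defines the problem. Section 3 states the results, whose proofs are in Appendices A and B. Section 4 compares AuxCov and MaxDet with the minimax risk, and Section 5 discusses the scope of the results.

## 2 Problem statement

Let $C$ be a $p\times p$ positive definite correlation matrix. Let $m\ge1$, with $p-m$ positive and even.

**Assumption (A1).** The set $\{1,\dots,p\}$ is partitioned uniformly at random into $S,G_1,G_2$, with $|S|=m$ and $|G_1|=|G_2|$. Put $V_l=S\cup G_l$. Given the partition, we observe independent data sets $X^{(1)},X^{(2)}$, where $X^{(l)}$ has $n$ i.i.d. rows with law $N(0,C_{V_lV_l})$.

**Assumption (A2).** A nonrandom correlation matrix $\bar C$, the *baseline*, is known, and

$$\frac1{p(p-1)}\sum_{i\ne j}(C_{ij}-\bar C_{ij})^2\le\sigma^2 .\tag{2.1}$$

Assumption (A1) is the two-block pattern of the simulations in [5], with random labels. The unobserved pairs form the set $O^c=(G_1\times G_2)\cup(G_2\times G_1)$, and we write $C_O$ for the remaining entries of $C$.

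The model of [5] is $g(C_{ij})=f(W_{ij})+\varepsilon_{ij}$, where $g$ is the Fisher transformation and $W_{ij}$ is an auxiliary vector. Assumption (A2) corresponds to $\bar C_{ij}=g^{-1}(f(W_{ij}))$ with $f$ known. If this matrix is not positive semidefinite, it can be replaced by the nearest correlation matrix in Frobenius norm, which preserves (2.1). We place no other condition on the residuals.

An estimator $\hat C$ may use the data, the partition and the baseline. Its risk is

$$R(\hat C,C)=\mathbb E\Big[\frac1{|O^c|}\sum_{(i,j)\in O^c}(\hat C_{ij}-C_{ij})^2\Big],$$

where the expectation is over the partition and the data. The minimax risks are

$$R^*(\bar C,\sigma^2)=\inf_{\hat C}\ \sup_{C\text{ satisfying (2.1)}}R(\hat C,C),\qquad R^*(\sigma^2)=\sup_{\bar C}R^*(\bar C,\sigma^2).$$

Every off-diagonal pair is equally likely to be unobserved. The risk of $\hat C=\bar C$ is therefore the left side of (2.1), and $R^*(\sigma^2)\le\sigma^2$.

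Throughout, $c$ denotes absolute constants, $\|\cdot\|$ the operator norm, and $|\cdot|$ the Euclidean norm of a vector. The function $\psi_m$ is nondecreasing and 1-Lipschitz. With $\lambda$ as in (1.1), it satisfies $\lambda/e\le\psi_m(x)\le1/(em)$.

## 3 Limits of completion

We first state the minimax risk. We then give the lower bound, the sampling inequality behind the upper bound, and the optimal estimator.

### 3.1 The minimax risk

**Theorem 3.1 (Minimax risk).** *Assume (A1) and (A2).*

*(i) If $m\to\infty$, $m/p\to0$ and $m/n\to0$, then*

$$\sup_{\sigma^2>0}\Big|\frac{R^*(\sigma^2)}{\psi_m(\sigma^2)}-1\Big|\to0 .$$

*(ii) Fix $m$ and $\sigma^2$, and suppose that $\sigma^2\ge1/(m+1)$ or that $1/\sigma^2$ is an integer. Then $R^*(\sigma^2)\to\psi_m(\sigma^2)$ as $p,n\to\infty$.*

No relation between $n$ and $p$ is needed.

### 3.2 Least favorable matrices

Choose $\lfloor p/\ell\rfloor$ disjoint groups of $\ell$ variables. Given signs $\xi_i\in\{-1,1\}$, let $M_{ij}=\xi_i\xi_j$ if $i\ne j$ lie in the same group, and $M_{ij}=0$ otherwise. We consider the matrices

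$$C=\bar C+aM.\tag{3.1}$$

If a group misses the overlap, its signs in the two data sets cannot be aligned. This gives the following bound.

**Theorem 3.2 (Lower bound).** *Assume (A1) and (A2), and let $\bar C$ have smallest eigenvalue $\kappa>0$. For every $n$ and every integer $2\le\ell\le p-m$,*

$$R^*(\bar C,\sigma^2)\ge\min\{\sigma^2,\kappa^2q\}\,\frac{\binom{p-\ell}{m}}{\binom{p-2}{m}},\qquad q=\Big\lfloor\frac p\ell\Big\rfloor\frac{\ell(\ell-1)}{p(p-1)} .\tag{3.2}$$

*Moreover,*

$$R^*(\bar C,\sigma^2)\ge\Big(1-\frac1m-\frac{6m}p\Big)\,\kappa^2\,\psi_m(\sigma^2/\kappa^2).\tag{3.3}$$

*Both bounds also hold for estimators that are given $C_O$ exactly.*

In the regime of Theorem 3.1(i), the baseline $I$ is therefore asymptotically least favorable. Every baseline with smallest eigenvalue $\kappa$ is as hard up to a factor $\kappa^2$. With $\bar C=I$, random signs and random groups, the errors $\varepsilon_{ij}=g(C_{ij})$ in (3.1) are centered, identically distributed and uncorrelated. The construction thus meets the usual second-moment assumptions of regression.

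The condition $m/p\to0$ cannot be dropped from Theorem 3.1(i). Suppose that $m/p\to\theta\in(0,1)$, and take $j=\lfloor1/\theta\rfloor$ and $\ell=j+1$ in (3.2). Then

$$\liminf\, mR^*(1)\ge j\theta(1-\theta)^{j-1}>\Big(\frac{j}{j+1}\Big)^j>\frac1e .$$

### 3.3 A sharp inequality for column sampling

All columns of $C$ indexed by $S$ belong to $C_O$. Define

$$N=C_{\cdot S}\,C_{SS}^{+}\,C_{S\cdot},\qquad K=C-N.\tag{3.4}$$

The matrix $N$ is the Nyström approximation, and $K$ is the conditional covariance matrix given the shared variables.

**Theorem 3.3 (Sharp column sampling).** *Let $C$ be a $p\times p$ correlation matrix, possibly singular. Let $S$ result from $m$ uniform draws from $\{1,\dots,p\}$, with or without replacement.*

*(i) We have*

$$\frac{\mathbb E\|C-N\|_F^2}{p^2}\le\psi_m\Big(\frac{\|C\|_F^2}{p^2}\Big)\le\frac{m^m}{(m+1)^{m+1}} .$$

*(ii) Let $\Pi_0$ be any nonrandom orthogonal projector. Let $\Pi_S$ be the orthogonal projector onto the sum of the ranges of $\Pi_0$ and $C_{\cdot S}$. Then*

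$$\frac{\mathbb E\|C-\Pi_SC\Pi_S\|_F^2}{p^2}\le\psi_m\Big(\frac{\|C-\Pi_0C\Pi_0\|_F^2}{p^2}\Big).$$

*For sampling with replacement, the first inequality in (i) is an equality when $C$ is block diagonal with $L\ge m+1$ all-ones blocks of equal size. So is (ii), with $\Pi_0=0$. When $L=m+1$, the second inequality in (i) is also an equality.*

Part (ii) says that, whatever subspace the auxiliary variables suggest, $m$ random columns reduce its error from $x$ to at most $\psi_m(x)$.

### 3.4 An optimal algorithm

Theorem 3.3 cannot be applied directly to data. The projector $\Pi_S$ is unstable under noise, and $\Pi_SC\Pi_S$ involves unobserved entries. Algorithm 1 replaces the projector by a ridge smoother, and applies it to the observed half of $K$ with weight two.

> **Algorithm 1.**
>
> **Input:** $X^{(1)},X^{(2)}$; baseline $\bar C$; rank $k$; ridge parameter $\tau>0$.
>
> 1. Let $\Pi_0$ be the projector onto $k$ leading eigenvectors of $\bar C$, and put $J=I-\Pi_0$.
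> 2. For $i\in G_l$, regress variable $i$ on the variables in $S$ by least squares in data set $l$, without intercept. The coefficients form row $i$ of a $p\times m$ matrix $\hat\beta$. The rows of $\hat\beta$ indexed by $S$ form the identity.
> 3. For $i,j$ in the same $G_l$, let $\hat K_{ij}$ be the inner product of their residual vectors, divided by $n-m$. Set all other entries of $\hat K$ to zero.
> 4. Compute $\hat Q=X_S^{(2)T}X_S^{(2)}/n$ and $\hat N=\hat\beta\hat Q\hat\beta^T$.
> 5. Compute $\hat\Pi=I-\tau J(\tau I+J\hat NJ/p)^{-1}J$.
>
> **Output:** the entries in $O^c$ of $\hat C=\hat N+2\hat\Pi\hat K\hat\Pi$.

**Theorem 3.4 (Upper bound).** *Assume (A1) and (A2), with $p\ge2m$ and $n\ge2m+2$. With $k=\lceil m^{4/5}p^{1/5}\rceil$ and $\tau=(mn)^{-1/2}$, Algorithm 1 satisfies*

$$R(\hat C,C)\le\psi_m(\sigma^2)+\frac{c\,\zeta}{m},\qquad \zeta=\Big(\frac mp\Big)^{1/5}+\Big(\frac mn\Big)^{1/4}.$$

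The algorithm does not use $\sigma^2$, and the bound does not depend on the condition number of $C$ or $C_{SS}$. In the regime of Theorem 3.1(i), Algorithm 1 is asymptotically minimax whenever $m\sigma^2$ is bounded away from zero. When $m\sigma^2\to0$, the baseline itself is asymptotically minimax.

## 4 Methods comparison

We work in the regime of Theorem 3.1(i), with $\sigma^2\le1$. Worst cases are taken over all pairs $(C,\bar C)$ that satisfy (2.1).

**AuxCov.** With the regression function known, and before its positive definite correction, AuxCov returns $\bar C$ on $O^c$ for every value of its tuning parameter. Its worst-case risk is $\sigma^2$, as (3.1) with $\ell=p$ shows.

**MaxDet.** Given $C_O$, MaxDet returns $N$ on $O^c$ and ignores the baseline. Theorems 3.2 and 3.3(i) show that its worst-case risk is $(1+o(1))/(em)$ for every $\sigma^2$.

**Table 1.** Limit of $m$ times the worst-case risk when $m\sigma^2\to x$, evaluated from the formulas above.

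| Method | $x=0.1$ | $x=1/e$ | $x=1$ | $x=10$ |
|---|---|---|---|---|
| AuxCov | 0.100 | 0.368 | 1.000 | 10.000 |
| MaxDet | 0.368 | 0.368 | 0.368 | 0.368 |
| Algorithm 1 (minimax) | 0.090 | 0.255 | 0.368 | 0.368 |

The worst-case risk of AuxCov can be reduced by a factor of exactly $e^x$ for $x\le1$, and $ex$ for $x\ge1$. The smaller of the worst-case risks of AuxCov and MaxDet can be reduced by a factor of at most $e^{1/e}\approx1.44$. This factor is attained at $x=1/e$.

## 5 Discussion and conclusion

For two Gaussian data sets with a random overlap, we have identified the part of the baseline error that is irreducible in the worst case. In the regime of Theorem 3.1(i), each shared variable removes a fraction $\sigma^2$ of the remaining error when $\sigma^2\le1/(m+1)$. A baseline improves the worst-case risk only if its root mean squared error is below about $m^{-1/2}$.

The upper bounds use the random assignment of variables, so they do not cover the spatially contiguous blocks in the neuronal analysis of [5]. They also assume a known baseline and known means and variances. The lower bound remains valid when these quantities must be estimated. We have not determined the sharp constants when $m$ is proportional to $p$ or to $n$, or for more than two data sets.

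## Appendix A. Three lemmas

**Lemma A.1 (Coupled recursions).** *Let $x\ge0$ and $\lambda=\min\{x,1/(m+1)\}$. Suppose that $r_0\le1$, $d_0\le x$ and, for $0\le t<m$,*

$$r_{t+1}\le r_t-d_t,\qquad d_{t+1}\le(1-2\lambda)d_t+\lambda^2r_t+\eta_t,$$

*where $\eta_t\ge0$. Then $d_m\le\psi_m(x)+\sum_t\eta_t$.*

*Proof.* For $0\le j\le m$, put

$$a_j=j\lambda^2(1-\lambda)^{j-1},\qquad b_j=(1-\lambda)^{j-1}\big(1-(j+1)\lambda\big).$$

Then $a_0=0$, $b_0=1$, $a_j\ge0$ and $0\le b_j\le1$. Direct calculation gives

$$a_{j+1}=a_j+\lambda^2b_j,\qquad b_{j+1}=(1-2\lambda)b_j-a_j .$$

Hence $L_t=a_{m-t}r_t+b_{m-t}d_t$ satisfies $L_{t+1}\le L_t+\eta_t$. Therefore $d_m=L_m\le a_m+b_mx+\sum_t\eta_t$. Either $x=\lambda$ or $b_m=0$, so

$$a_m+b_mx=a_m+b_m\lambda=\lambda(1-\lambda)^m.\qquad\square$$

**Lemma A.2 (A scalar inequality).** *For $b,x,u,\lambda>0$,*

$$\frac{bx^2}{u}+\Big(x-\frac{u+\lambda}2\Big)^2+\frac{(u-\lambda)^2}4\ \ge\ \frac{\lambda bx}{b+x}.$$

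*Proof.* By homogeneity take $\lambda=1$, and write $u=t^2$ with $t>0$. If $x\ge t$, the first term is at least $b$, which suffices.

Suppose that $x<t$. The inequality $1/(b+x)\ge2/t-(b+x)/t^2$ gives

$$\frac{bx}{b+x}=x-\frac{x^2}{b+x}\le\frac{bx^2}{t^2}+\frac{x(t-x)^2}{t^2}.$$

If $x\le t^2$, the last term is at most $(t-x)^2\le\big((t^2+1)/2-x\big)^2$. If $t^2<x<t$, it is at most $t(1-t)^2\le(1-t^2)^2/4$. $\square$

**Lemma A.3 (One step with a baseline).** *Let $\nu$ be a finite measure on unit vectors with $\int vv^Td\nu=A=B+\Delta$, where $B,\Delta\succeq0$. Put $D=\operatorname{tr}A^2-\operatorname{tr}B^2$. For $\tau>0$ and a unit vector $v$, define*

$$w=\Delta v,\qquad u=\tau+v^T\Delta v,\qquad \gamma(v)=\frac{2w^TBw}{u}+\frac{|w|^4}{u^2}.$$

*Then, for every $\lambda\ge0$,*

$$\int\gamma\,d\nu\ \ge\ 2\lambda D-\lambda^2\operatorname{tr}A-2\tau(D+\tau\operatorname{tr}A).$$

*Proof.* The case $\lambda=0$ is trivial, so let $\lambda>0$. Define

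$$\Gamma(v)=\frac{w^TBw}{u}+\Big|w-\frac{u+\lambda}{2}v\Big|^2+\frac{(u-\lambda)^2}4 .$$

We have $|w|^4/u^2\ge2|w|^2-u^2$ and $v^Tw=u-\tau$. Expanding the square in $\Gamma$ then gives

$$\gamma(v)\ge2\Gamma(v)+2\lambda\,v^T\Delta v-\lambda^2-2\tau u .$$

Now $\int1\,d\nu=\operatorname{tr}A$ and $\int v^T\Delta v\,d\nu=\operatorname{tr}\Delta A$. Also $D=\operatorname{tr}\Delta A+\operatorname{tr}\Delta B\ge\operatorname{tr}\Delta A$. It therefore suffices to prove

$$\int\Gamma\,d\nu\ge\lambda\operatorname{tr}\Delta B.\tag{A.1}$$

Work in an eigenbasis of $B$, with eigenvalues $b_j$, and put $\delta_j=\Delta_{jj}$. Then $\Gamma=\sum_j\Gamma_j$, where

$$\Gamma_j=\frac{b_jw_j^2}{u}+\Big(w_j-\frac{u+\lambda}2v_j\Big)^2+\frac{(u-\lambda)^2}{4}v_j^2\ \ge0 .$$

We show that $\int\Gamma_j\,d\nu\ge\lambda b_j\delta_j$, and we may assume that $b_j,\delta_j>0$. Put

$$a=\int v_j^2\,d\nu=b_j+\delta_j,\qquad x=\frac1a\int w_jv_j\,d\nu,\qquad\bar u=\frac1a\int u\,v_j^2\,d\nu .$$

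Although $B$ and $\Delta$ need not commute, we have

$$ax=(\Delta A)_{jj}=\delta_jb_j+(\Delta^2)_{jj}\ge\delta_ja,$$

so $x\ge\delta_j$. Apply the Cauchy–Schwarz inequality to each of the three terms of $\Gamma_j$, and then apply Lemma A.2:

$$\int\Gamma_j\,d\nu\ge a\Big[\frac{b_jx^2}{\bar u}+\Big(x-\frac{\bar u+\lambda}2\Big)^2+\frac{(\bar u-\lambda)^2}4\Big]\ge\frac{a\lambda b_jx}{b_j+x}\ge\frac{a\lambda b_j\delta_j}{b_j+\delta_j}=\lambda b_j\delta_j .$$

Summing over $j$ proves (A.1). $\square$

## Appendix B. Proofs

### Proof of Theorem 3.2

The matrix $M+I$ is positive semidefinite. Hence (3.1) is a positive definite correlation matrix for $0\le a<\kappa$. It satisfies (2.1) if $a^2q\le\sigma^2$. Give the signs independent uniform priors.

The risk is the expected squared error at a uniformly chosen pair $(i,j)\in O^c$. Under (A1), this pair is a uniform pair of distinct indices. Given the pair, $S$ is a uniform $m$-subset of the other $p-2$ indices. Thus, with probability

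$$q\,\binom{p-\ell}{m}\Big/\binom{p-2}{m},$$

the indices $i$ and $j$ lie in a common group that misses $S$.

On this event, reverse the signs of the members of that group that lie in $G_1$. This preserves the prior and $C_O$, and hence the law of the data. It changes $C_{ij}$ from $\bar C_{ij}\pm a$ to $\bar C_{ij}\mp a$. The average squared error of any estimator on this event is therefore at least $a^2$. Letting $a^2$ increase to $\min\{\sigma^2/q,\kappa^2\}$ proves (3.2).

For (3.3), we may assume that $m\ge2$ and $p>6m$, since otherwise the bound is trivial. Put

$$\lambda=\min\{\sigma^2/\kappa^2,\,1/(m+1)\},\qquad\ell=\lceil\lambda(p-1)\rceil+1.$$

Then $2\le\ell\le p-m$ and $\ell-2\le\lambda p$. Also

$$q\ge\lambda(1-\ell/p)\ge\lambda(1-1/m-2/p).$$

Since $p-m-1\ge3p/4$, $\lambda(m+1)\le1$ and $1-\lambda\ge2/3$,

$$\frac{\binom{p-\ell}m}{\binom{p-2}m}=\prod_{j=0}^{m-1}\Big(1-\frac{\ell-2}{p-2-j}\Big)\ge\Big(1-\lambda-\frac{\lambda(m+1)}{p-m-1}\Big)^m\ge(1-\lambda)^m\Big(1-\frac{2m}p\Big).$$

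Substituting these bounds in (3.2) gives (3.3). $\square$

### Proof of Theorem 3.3

**Setup.** Write $C_{ij}=h_i^Th_j$ with unit vectors $h_i$. Let $H$ have rows $h_i^T/\sqrt p$, so that $C=pHH^T$. Draw the indices one at a time. Let $P_t$ be the projector onto the orthogonal complement of the first $t$ drawn vectors, and put

$$A_t=P_tH^THP_t,\qquad N_t=pH(I-P_t)H^T .$$

Then $N_m=N$ and $K=pHP_mH^T$. The nonzero eigenvalues of $K$ are $p$ times those of $A_m$.

Given the first $t$ draws, put $z_i=P_th_i$. Let $\nu_t$ place mass $|z_i|^2/p$ at $z_i/|z_i|$ for each $z_i\ne0$, so that $\int vv^Td\nu_t=A_t$. If the next index $i$ has $z_i=0$, nothing changes. Otherwise $P_{t+1}=UP_t$, where $v=z_i/|z_i|$ and $U=I-vv^T$.

Indices already drawn have $z_i=0$. Every other index has conditional probability at least $1/p$, and $|z_i|\le1$. Hence, for every function $\varphi\ge0$,

$$\mathbb E\big[\varphi(v)\mathbf 1\{z_i\neq0\}\mid\text{first $t$ draws}\big]\ge\int\varphi\,d\nu_t.\tag{B.1}$$

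Put $r_t=\mathbb E\operatorname{tr}A_t$, so that $r_0=1$. One step reduces the trace by $v^TA_tv$, and (B.1) gives

$$r_{t+1}\le r_t-\mathbb E\operatorname{tr}A_t^2.\tag{B.2}$$

**Part (i).** One step reduces $\operatorname{tr}A_t^2$ by

$$2v^TA_t^2v-(v^TA_tv)^2\ge v^TA_t^2v.$$

With $d_t=\mathbb E\operatorname{tr}A_t^2$, it follows from (B.1) that

$$d_t-d_{t+1}\ge\mathbb E\operatorname{tr}A_t^3\ge2\lambda d_t-\lambda^2r_t\tag{B.3}$$

for every $\lambda$. The last step uses $\operatorname{tr}A_t(A_t-\lambda I)^2\ge0$. Lemma A.1 now proves (i).

We record a consequence for later use. Part (i) gives $d_t\le1/(t+1)$ for all $t\le m$. By eigenvalue interlacing, $\operatorname{tr}A_t^3$ is nonincreasing in $t$. Summing the first inequality in (B.3) over $\lfloor m/2\rfloor\le t<m$ gives $\mathbb E\operatorname{tr}A_m^3\le4/m^2$. Thus

$$\mathbb E\|K\|_F^2\le p^2/m,\qquad\mathbb E\operatorname{tr}K^3\le4p^3/m^2.\tag{B.4}$$

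**Part (ii).** We prove a stronger, regularized statement. Let $J=I-\Pi_0$ and $0<\tau\le1/m$, and define

$$T_t=\tau J(\tau I+JN_tJ/p)^{-1}J,\qquad\Pi=I-T_m,\qquad\sigma_0^2=\|C-\Pi_0C\Pi_0\|_F^2/p^2 .$$

We claim that

$$p^{-2}\,\mathbb E\|K-\Pi K\Pi\|_F^2\le\psi_m(\sigma_0^2)+10\sqrt{\tau/m}.\tag{B.5}$$

Put

$$\Delta_t=P_tH^TT_tHP_t,\qquad B_t=A_t-\Delta_t,\qquad D_t=\operatorname{tr}A_t^2-\operatorname{tr}B_t^2.$$

Since $0\preceq T_t\preceq I$, both $\Delta_t$ and $B_t$ are positive semidefinite, and $0\le D_t\le\operatorname{tr}A_t^2$. Since $T_0=J$, we have $D_0=\sigma_0^2$. In an eigenbasis of $\Pi$, with eigenvalues $\pi_i\in[0,1]$,

$$\|K-\Pi K\Pi\|_F^2=\sum_{i,j}K_{ij}^2(1-\pi_i\pi_j)^2\le\sum_{i,j}K_{ij}^2(1-\pi_i\pi_j)=p^2D_m .$$

It remains to bound $\mathbb ED_m$.

Consider a step in direction $v$. Drop the subscript $t$, and use the notation of Lemma A.3. Since $N_{t+1}=N_t+pHvv^TH^T$, the Sherman–Morrison formula gives

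$$T_{t+1}=T_t-T_tHvv^TH^TT_t/u.$$

Hence $\Delta_{t+1}=U\Delta'U$ and $B_{t+1}=UB'U$, where

$$\Delta'=\Delta-ww^T/u\succeq0,\qquad B'=B+ww^T/u .$$

We have $A=B'+\Delta'$ and $\operatorname{tr}B'^2=\operatorname{tr}B^2+\gamma(v)$. Therefore

$$\operatorname{tr}\Delta'^2+2\operatorname{tr}\Delta'B'=D_t-\gamma(v).$$

Compression by $U$ does not increase $\operatorname{tr}\Delta'^2$, so expanding $\operatorname{tr}(U\Delta'UB')$ gives

$$D_{t+1}\le D_t-\gamma(v)-4v^T\Delta'B'v+2(v^T\Delta'v)(v^TB'v).$$

Put $a=v^TAv=\operatorname{tr}A_t-\operatorname{tr}A_{t+1}$. Because $\Delta'v=(\tau/u)w$, we have $v^T\Delta'v\le\tau$ and

$$v^T\Delta'B'v\ge\frac\tau u\,w^TBv\ge-\frac\tau u\sqrt{a\,w^TBw}.$$

Also $v^TB'v\le a$. For $0<\theta\le1$, the arithmetic–geometric mean inequality and $u\ge\tau$ give

$$\frac{4\tau}{u}\sqrt{a\,w^TBw}\le\theta\gamma(v)+\frac{2\tau a}{\theta}.$$

Combining these bounds,

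$$D_{t+1}\le D_t-(1-\theta)\gamma(v)+4\tau a/\theta.$$

Now put $d_t=\mathbb ED_t$ and $\lambda=\min\{\sigma_0^2,1/(m+1)\}$. By (B.1) and Lemma A.3,

$$d_{t+1}\le(1-2\lambda)d_t+\lambda^2r_t+\eta_t,$$

where

$$\eta_t=(2\theta\lambda+2\tau)d_t+2\tau^2+\frac{4\tau}\theta(r_t-r_{t+1}).$$

By (B.2), $r_{t+1}\le r_t-d_t$, and so $\sum_{t<m}d_t\le1$. With $\theta=\sqrt{m\tau}$,

$$\sum_{t<m}\eta_t\le2\theta\lambda+2\tau+2m\tau^2+4\tau/\theta\le10\sqrt{\tau/m}.$$

Lemma A.1 proves (B.5). As $\tau\to0$, the matrix $\Pi$ converges to $\Pi_S$. Since $\Pi_SN\Pi_S=N$, we have $K-\Pi_SK\Pi_S=C-\Pi_SC\Pi_S$, and (ii) follows.

**Equality.** For $L$ all-ones blocks, both approximations reproduce the sampled blocks and vanish on the others. Each block contributes $1/L^2$ to the normalized error when it is missed, which happens with probability $(1-1/L)^m$. The expected error is $L^{-1}(1-1/L)^m=\psi_m(1/L)$. $\square$

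### Proof of Theorem 3.4

Let $\Pi_0$ be as in Algorithm 1, and let $\Pi$, $T=T_m$ and $\sigma_0$ be as in (B.5). Note that $m\le k\le p$ and $\tau\le1/m$.

**The baseline subspace.** The matrix $Z=\bar C-\Pi_0\bar C\Pi_0$ is positive semidefinite, with $\|Z\|\le p/k$ and $\operatorname{tr}\bar CZ=\|Z\|_F^2$. Among matrices of the form $\Pi_0Y\Pi_0$, the closest to $C$ is $\Pi_0C\Pi_0$. Hence

$$p^2\sigma_0^2\le\|C-\bar C+Z\|_F^2=\|C-\bar C\|_F^2+2\operatorname{tr}CZ-\|Z\|_F^2\le p^2(\sigma^2+2/k).\tag{B.6}$$

**Error decomposition.** Let $\Omega=\operatorname{diag}(\omega)$, where $\omega_i$ equals $1$ on $G_1$, $-1$ on $G_2$ and $0$ on $S$. The rows of $K$ indexed by $S$ vanish. Thus $K_0=(K+\Omega K\Omega)/2$ is the block-diagonal part of $K$. By the triangle inequality, no Schatten norm of $K_0$ exceeds that of $K$. We have $\hat C-C=E_1+\dots+E_5$, where

$$E_1=\Pi K\Pi-K,\qquad E_2=\Pi\Omega K\Omega\Pi,\qquad E_3=2(\hat\Pi K_0\hat\Pi-\Pi K_0\Pi),$$

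$$E_4=2\hat\Pi(\hat K-K_0)\hat\Pi,\qquad E_5=\hat N-N .$$

For a random matrix $E$, put

$$\|E\|_*^2=\mathbb E\Big[|O^c|^{-1}\sum_{(i,j)\in O^c}E_{ij}^2\Big].$$

This defines a seminorm, and $R(\hat C,C)=\|\hat C-C\|_*^2$. Since $|O^c|\ge p^2/8$, we have $\|E\|_*^2\le8p^{-2}\mathbb E\|E\|_F^2$.

**Term $E_1$.** This term depends only on $S$. Given $S$, all pairs of distinct indices outside $S$ are equally likely to lie in $O^c$. By (B.5) and (B.6),

$$\|E_1\|_*^2\le\frac{p^2}{(p-m)(p-m-1)}\Big(\psi_m(\sigma^2)+\frac2k+10\sqrt{\frac\tau m}\Big)\le\psi_m(\sigma^2)+\frac{c\zeta}m .$$

**Term $E_2$.** Condition on $S$. The function

$$\Phi(\omega)=\|\Pi\Omega K\Omega\Pi\|_F^{1/2}$$

is the Schatten 4-norm of $\Pi\Omega K^{1/2}$, so it is a seminorm in $\omega$.

Generate the partition by matching the indices outside $S$ at random in ordered pairs and tossing a fair coin for each pair. Given the matching, $\omega=\omega'+\omega''$, where $\omega'$ is supported on the first members and $\omega''$ on the second members. Each of these two vectors consists of independent signs on its support. Let $\xi$ be a full vector of independent signs. The triangle inequality and Jensen's inequality give $\mathbb E\Phi(\omega)^4\le16\,\mathbb E\Phi(\xi)^4$.

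Put $\Lambda=\Pi^2$. Then $0\preceq\Lambda\preceq I$, and $\Lambda$ has rank at most $k+m\le2k$. In the expansion of $\mathbb E\Phi(\xi)^4$, only the three pairings of the four signs contribute. Terms with four equal indices are nonnegative and may be overcounted. Therefore

$$\mathbb E\Phi(\xi)^4\le\sum_{i,j}\big(K_{ii}K_{jj}\Lambda_{ij}^2+K_{ij}^2\Lambda_{ij}^2+K_{ij}^2\Lambda_{ii}\Lambda_{jj}\big)\le4k+\sum_i\Lambda_{ii}(K^2)_{ii}.$$

We have $\big((K^2)_{ii}\big)^2\le K_{ii}(K^3)_{ii}\le(K^3)_{ii}$. By Cauchy–Schwarz, the last sum is at most $\sqrt{2k\operatorname{tr}K^3}$. Averaging over $S$ and using (B.4),

$$\|E_2\|_*^2\le\frac cm\sqrt{\frac kp}\le\frac{c\zeta^2}m .$$

**Gaussian regression.** Put $Q=C_{SS}$, $\beta=C_{\cdot S}Q^{-1}$ and $n'=n-m-1$. Then $n'\ge\max\{m,n/2\}$. We use the following standard facts [14], conditionally on the partition.

- The diagonal blocks of $(n-m)\hat K$ are Wishart with $n-m$ degrees of freedom, and $\mathbb E\hat K=K_0$.
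- The estimator $\hat\beta$ is unbiased. Given $X_S^{(l)}$, its rows $i,j\in G_l$ have cross-covariance $K_{ij}(X_S^{(l)T}X_S^{(l)})^{-1}$.
- We have $\mathbb E(X_S^{(l)T}X_S^{(l)})^{-1}=Q^{-1}/n'$.

Thus the rows $y_i^T$ of $Y=(\hat\beta-\beta)Q^{1/2}$ satisfy $\mathbb Ey_iy_j^T=(K_0)_{ij}I_m/n'$. In particular,

$$\mathbb EYY^T=(m/n')K_0,\qquad\mathbb EY^TY\preceq(p/n')I_m.\tag{B.7}$$

**Terms $E_4$ and $E_5$.** Each entry of $\hat K$ has variance at most $2/(n-m)$, and $\|\hat\Pi\|\le1$. Hence $\|E_4\|_*^2\le c/n$.

For $i\in G_1$ and $j\in G_2$, we have $\hat N_{ij}=\hat\beta_i^TX_S^{(2)T}X_j^{(2)}/n$. Given $\hat\beta_i$, this has mean $\hat\beta_i^TC_{Sj}$ and variance at most $2\hat\beta_i^TQ\hat\beta_i/n$. Now

$$\mathbb E\hat\beta_i^TQ\hat\beta_i=N_{ii}+mK_{ii}/n'\le1.$$

The conditional mean has expectation $N_{ij}$ and variance $K_{ii}N_{jj}/n'\le2/n$. Hence $\|E_5\|_*^2\le4/n$.

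**Term $E_3$.** Since $\Pi$ and $\hat\Pi$ are symmetric contractions, $\|E_3\|_F\le4\|(\hat\Pi-\Pi)K_0\|_F$.

For a $p\times m$ matrix $F$, write $\rho(F)=(\tau I+FF^T)^{-1}$ and $\mathcal T(F)=\tau J\rho(F)J$. Then

$$\|\tau\rho(F)\|\le1,\qquad\|\rho(F)F\|\le\frac1{2\sqrt\tau},$$

and

$$\mathcal T(F)-\mathcal T(F')=\tau J\rho(F')(F'F'^T-FF^T)\rho(F)J.\tag{B.8}$$

Put

$$\Theta=Q^{-1/2}\hat QQ^{-1/2},\qquad F_0=J\beta Q^{1/2}/\sqrt p,\qquad F_1=F_0+JY/\sqrt p,\qquad F_2=F_1\Theta^{1/2}.$$

Then $\mathcal T(F_0)=T=I-\Pi$ and $\mathcal T(F_2)=I-\hat\Pi$.

First, $F_2F_2^T-F_1F_1^T=F_2\Theta^{-1/2}(\Theta-I)F_1^T$. By (B.8),

$$\|\mathcal T(F_1)-\mathcal T(F_2)\|\le\tfrac14\|\Theta^{-1/2}(\Theta-I)\|.$$

The left side is also at most $1$. Considering separately the cases $\|\Theta-I\|\le1/2$ and $\|\Theta-I\|>1/2$, we find that it is always at most $2\|\Theta-I\|$.

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [15]. Hence $\mathbb E\|\Theta-I\|^2\le cm/n$, given the partition. With (B.4), this gives

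$$\mathbb E\|(\mathcal T(F_1)-\mathcal T(F_2))K_0\|_F^2\le cp^2/n .$$

Second, $F_1F_1^T-F_0F_0^T=(F_1Y^TJ+JYF_0^T)/\sqrt p$. By (B.8),

$$\|(\mathcal T(F_0)-\mathcal T(F_1))K_0\|_F\le\frac{\|Y^TTK_0\|_F}{2\sqrt{\tau p}}+\frac{\|YF_0^T\rho(F_0)JK_0\|_F}{\sqrt p}.$$

Given the partition, only $Y$ is random on the right. By (B.7) and Hölder's inequality for Schatten norms,

$$\mathbb E\|Y^TTK_0\|_F^2=\frac m{n'}\operatorname{tr}(K_0TK_0TK_0)\le\frac m{n'}\operatorname{tr}K^3,$$

$$\mathbb E\|YF_0^T\rho(F_0)JK_0\|_F^2\le\frac{p\,\|K\|_F^2}{4\tau n'}.$$

Averaging over the partition and using (B.4),

$$\mathbb E\|(\mathcal T(F_0)-\mathcal T(F_1))K_0\|_F^2\le\frac{5p^2}{\tau nm}.$$

Since $1/(\tau n)=\sqrt{m/n}$, we obtain $\|E_3\|_*^2\le c\zeta^2/m$.

**Conclusion.** We have $1/n\le\zeta^2/m$, so $\|E_j\|_*\le c\zeta/\sqrt m$ for $j=2,\dots,5$. Therefore

$$R(\hat C,C)^{1/2}\le\big(\psi_m(\sigma^2)+c\zeta/m\big)^{1/2}+c\zeta/\sqrt m .$$

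Squaring, and using $\psi_m\le1/m$ and $\zeta\le2$, proves the theorem. $\square$

### Proof of Theorem 3.1

(i) The uniform lower bound is (3.3) with $\bar C=I$. For the upper bound, note that $\zeta\to0$, and suppose that $\sqrt\zeta\le1/2$.

If $m\sigma^2\ge\sqrt\zeta$, then $\psi_m(\sigma^2)\ge\sqrt\zeta/(em)$. Theorem 3.4 gives $R^*(\sigma^2)/\psi_m(\sigma^2)\le1+c\sqrt\zeta$.

If $m\sigma^2<\sqrt\zeta$, then $\sigma^2\le1/(m+1)$. The bound $R^*(\sigma^2)\le\sigma^2$ gives

$$R^*(\sigma^2)/\psi_m(\sigma^2)\le(1-\sigma^2)^{-m}\le(1-\sqrt\zeta)^{-1}.$$

(ii) The upper bound follows from Theorem 3.4. For the lower bound, the number $L=\max\{1/\sigma^2,m+1\}$ is an integer by assumption. Apply (3.2) with $\bar C=I$ and $\ell=\lfloor p/L\rfloor$. As $p\to\infty$, we have $q\to1/L\le\sigma^2$, and the ratio of binomial coefficients tends to $(1-1/L)^m$. The lower bound therefore tends to $L^{-1}(1-1/L)^m=\psi_m(\sigma^2)$. $\square$

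## References

[1] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

[2] G. Vinci, G. Dasarathy and G. I. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

[3] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems*, 2014.

[4] A. Chang, L. Zheng and G. I. Allen. Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273, 2022.

[5] J. Steneman and G. Vinci. Covariance matrix completion via auxiliary information. arXiv:2402.05767, 2024.

[6] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*, 2000.

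[7] R. Jin, T. Yang, M. Mahdavi, Y.-F. Li and Z.-H. Zhou. Improved bounds for the Nyström method with application to kernel classification. arXiv:1111.2262, 2011.

[8] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*, 2012.

[9] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

[10] S. Steinerberger. Randomly pivoted partial Cholesky: random how? arXiv:2404.11487, 2024.

[11] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[12] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. arXiv:1303.4207, 2013.

[13] J. Chae et al. Matrix approximation with side information: when column sampling is enough. arXiv:2212.05469, 2022.

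[14] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, third edition. Wiley, 2003.

[15] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, Theorem II.13, 2001.
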